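# Larger Subsets Reveal Rare Experts: Tight Sample Complexity for Adaptive Partial Preferences in Concentric Mallows Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many voters are needed to recover a ranking of $m$ alternatives when each voter reports on only $k$ of them. Hosseini, Mandal and Puhan analysed surprisingly popular (SP) voting for this task and gave a sample bound that grows with $k!$. In their model, a fraction $p\le 1/2$ of the voters are experts with Mallows dispersion $\phi_E$, and the others have dispersion $\phi_{NE}\ge\phi_E$. We determine the optimal sample complexity in this model. Suppose that subsets are chosen adaptively, the parameters are known, $\phi_E$ is bounded away from $0$, and $m\ge (k/(1-\phi_E))^6$. Then

$$\Theta\!\left(\frac{m\log(m/\delta)}{k(1-\phi_{NE})^2+p(1-\phi_E)^2\min\{k,\ \log(1+p\,k!)\}}\right)$$

voters are necessary and sufficient for exact recovery with error probability $\delta\le1/4$. The lower bound holds for every $m\ge k$ and covers predictions computed from the voters' partial rankings. When non-experts vote uniformly at random and $p\le 1/k!$, the optimum is *inversely* proportional to $k!$. With uniform non-experts, rare experts and large $m$, we also obtain tight bounds for top-choice and approval votes, supplemented by pairwise comparisons.

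## 1 Introduction

A crowd can answer a question correctly even though most of its members know little about it. Condorcet's jury theorem explains why, but the crowd may have to be very large. If a fraction $p$ of the voters are informed and the rest guess, a majority vote needs about $1/p^2$ participants. Someone who could recognise the informed voters would need only about $1/p$.

The *surprisingly popular* (SP) algorithm [PSM17] looks for minority knowledge by asking voters to predict each other's answers. It was adapted to rankings in [HMSS21]. Hosseini, Mandal and Puhan [HMP24] scaled it to many alternatives by showing each voter a subset of size $k\ll m$, and modelled their participants by a concentric mixture of Mallows models.

Their theory and their experiments point in different directions. Their sample bound per subset grows with $k!$, which argues for small subsets. Yet they observed better recovery with larger subsets and more widely spaced alternatives. They left open both the trade-off in $k$ and a finer comparison of elicitation formats. This leads to the following questions:

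> *How many voters does the best possible method need when experts are rare and each voter sees $k$ alternatives? How does the answer depend on what the voter is asked to report?*

**Our Contributions.** We work in the mixture model of [HMP24], with known parameters and expert dispersion bounded away from zero. Each voter answers one adaptively chosen query.

We prove a lower bound for every aggregation method (Theorem 1). When $m\ge(k/(1-\phi_E))^6$, we match it up to a constant factor, simultaneously in $m$, $k$, $p$, both dispersions and the error probability (Theorem 2). With uniformly random non-experts, the optimal number of voters scales as $1/(p^2k!)$ until $k!$ reaches $1/p$, and as $1/(pk)$ once $k!\ge 2^k/p$. Thus subsets of size about $\log(1/p)/\log\log(1/p)$ are as useful, up to a constant, as being told who the experts are (Corollary 1).

For uniform non-experts, rare experts and large $m$, we also separate the formats. The gain over pairwise comparisons is of order $k$ for top choices, $\binom kt$ for approval sets of size $t$, and $k!$ for rankings (Theorem 3).

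Finally, we show that under the model the fixed-gap subsets of [HMP24] limit accuracy regardless of the number of voters. With their design parameters, no method has an expected hit rate above $4/7$ on adjacent pairs (Proposition 1).

### 1.1 Related Work

**SP Voting.** The closest results are the bound of [HMP24] and its extension to more groups of voters in [HMP25], which states a bound of $O(m!\sqrt{m\log(m/\delta)})$ for complete rankings. Both are upper bounds for one rule, and we discuss them in Section 4. The benchmark [HMP26] reports better recovery from subsets of five alternatives than from subsets of four. We know of no earlier lower bound for this mixture under subset queries.

**Learning Rankings.** For a single Mallows model with fixed dispersion, $\Theta(\log(m/\delta))$ complete rankings are necessary and sufficient [CPS16]. Incomplete rankings from a single population are studied in [FKS21]. Collas and Irurozki [CI21] analyse Borda and the separation of the two groups in concentric mixtures of top-$k$ lists.

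Feige et al. [FRPU94] settled adaptive sorting with noisy pairwise comparisons, and we use their search procedure. Sorting a sample and then binning the other items is standard; see [FOPS17] for a noisy version. In the Plackett–Luce model, top-choice queries on larger sets give no worst-case gain [RLS19, SG19], and ranked feedback gives a gain linear in its length [SG19]. Ren et al. [RLS19] ask about the limits of such queries in other models. In the present mixture, ranked feedback can give a factorial gain.

**Crowdsourcing.** Screening workers with questions of known answer is common practice. Karger, Oh and Shah [KOS14] showed that workers who label many binary tasks can be weighted so as to improve the $1/p^2$ cost of majority voting to $1/p$. We determine how much screening one short ranking allows when no answers are known in advance. Our lower bound uses the level-one inequality [Tal96], in the way that [BHÖ20] use sub-Gaussian scores to bound the information in a short message.

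## 2 Model

The ground truth $\pi^\star$ is a uniformly random ranking of $m$ alternatives. The *gap* between two alternatives is the distance between their positions in $\pi^\star$. The Mallows model with dispersion $\phi$ gives a ranking $\tau$ probability proportional to $\phi^{d_K(\tau,\pi^\star)}$, where $d_K$ is the Kendall-Tau distance.

Independently of the others, each voter is an expert with probability $p\in(0,1/2]$. She draws a complete ranking with dispersion $\phi_E=e^{-\alpha}$ if she is an expert, and $\phi_{NE}=e^{-\beta}$ otherwise. Throughout,

$$0\le\beta\le\alpha\le3,\qquad \alpha>0 .$$

Hence $\alpha=\Theta(1-\phi_E)$ and $\beta=\Theta(1-\phi_{NE})$. The cap $3$ can be replaced by any constant. We write $c,C$ for positive absolute constants, which may change from line to line. Logarithms are natural.

### 2.1 Elicitation Formats

A *query* shows a voter a subset $T$ with $2\le |T|\le k$. Under `Rank`, she reports the restriction of her ranking to $T$. Under `Approval(t)`, with $1\le t<|T|$, she reports her best $t$ members of $T$ as a set. `Top` is `Approval(1)`.

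A *survey* puts one query to each of $n$ voters and then outputs a ranking. It knows $p,\alpha,\beta$, may use randomness, and may choose each query after seeing the earlier answers.

In the formal model of [HMP24], a voter's prediction is computed from her ranking of $T$ and the common prior. A survey can compute it from her `Rank` answer. Lower bounds for `Rank` therefore cover all nine vote–prediction formats of that paper, and also full probabilistic predictions.

## 3 A Screening Algorithm for Partial Preferences

We outline the algorithm here and give the details in Appendix B.

**SP as a Subroutine.** Under the uniform prior, exact predictions satisfy $g(\sigma'\mid\sigma)=g(\sigma\mid\sigma')$, so the SP rule selects the most frequent order of the subset. Suppose the alternatives are far enough apart for experts to order them, but close enough to confuse non-experts. Then the experts agree on one order while the others scatter over $k!$ orders, and SP finds the truth quickly.

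**Screening with a Control Set.** Once the order of such a set is known, we include it in later queries and discard the voters who get it wrong. The other places in the query carry pairs that a sorting algorithm wants compared. This is optimal when half of the query suffices to exclude most non-experts.

**Screening with the Whole Subset.** For smaller $k$, reserving even two places for a comparison loses a factor of about $k^2$. We therefore compute a rough ranking first and draw each query from well-separated parts of it. Every alternative then helps with screening, including those being compared.

## 4 Analysis of Sample Complexity

For queries with at most $k$ alternatives and at most $R$ possible answers, define

$$I(k,R)=k\beta^2+p\alpha^2\min\{k,\ \log(1+pR)\}.$$

**Theorem 1.** *Let $2\le k\le m$ and $\delta\le1/4$. Suppose a survey uses `Rank` or `Approval` queries with at most $k$ alternatives and at most $R$ possible answers, and outputs $\pi^\star$ with probability at least $1-\delta$. Then*

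$$n\ge c\,\frac{m\log(m/\delta)}{I(k,R)} .$$

*If every voter also discloses whether she is an expert, the bound holds with $k(\beta^2+p\alpha^2)$ in place of $I(k,R)$.*

The main step is Lemma 4. An answer can say much about many adjacent pairs only if experts rarely give it. But an answer that experts rarely give is likely to have come from a non-expert. Balancing these effects produces the term $\log(1+pR)$.

The matching algorithm needs room to space the alternatives apart.

**Assumption 1.** $m\ge \big(k/(1-\phi_E)\big)^6$.

**Theorem 2.** *Under Assumption 1, for every $\delta\le 1/4$ there is a `Rank` survey with $O\big(m\log(m/\delta)/I(k,k!)\big)$ voters that recovers each $\pi^\star$ with probability at least $1-\delta$.*

For uniform non-experts ($\beta=0$), the optimum under Assumption 1 is therefore of order

$$\frac{m\log(m/\delta)}{\alpha^2}\times\begin{cases}1/(p^2\,k!) & \text{if } p\,k!\le1,\\ 1/\big(p\log(1+p\,k!)\big) & \text{if } 1\le p\,k!\le2^k,\\ 1/(pk) & \text{if } p\,k!\ge2^k.\end{cases}$$

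**Corollary 1.** *Consider `Rank` surveys under Assumption 1. If $p\,k!\ge2^k$, disclosing who the experts are reduces the optimal number of voters by at most a constant factor. If $\beta=0$ and $p\,k!\le1$, it reduces that number by a factor $\Theta(k/(p\,k!))$.*

By Stirling's formula, both boundaries lie at $k=(1+o(1))\log(1/p)/\log\log(1/p)$ as $p\to0$.

Theorem 1 is also tight for the coarser formats when experts are rare.

**Theorem 3.** *Let $1\le t<k$ and $R=\binom kt$. Suppose that $\beta=0$, $pR\le1$, $m\ge(R/(1-\phi_E))^6$ and $\delta\le1/4$. Among surveys that use `Approval(t)` on sets of size $k$ and `Top` on pairs, the optimal number of voters is*

$$\Theta\!\left(\frac{m\log(m/\delta)}{p^2\alpha^2\binom kt}\right).$$

**Comparison with Earlier Bounds.** With the other parameters fixed, the bounds stated in [HMP24, Theorem 1] and [HMP25, Lemma 5] grow as $\sqrt{\log(1/\delta)}$. This dependence cannot hold. Applying the first to all $k$-subsets, or the second directly, would contradict Theorem 1 as $\delta\to0$. The concentration lemma in [HMP24] uses a deviation of $\log(1/\delta)/n^2$, whereas the correct order is $\sqrt{\log(1/\delta)/n}$. Lemma 5 gives a valid bound for SP with exact predictions on suitably spaced subsets.

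**Subset Selection.** Our algorithm uses wide gaps for screening, but it also compares neighbours. The design of [HMP24] uses only the subsets at true positions $i,i+s,\dots,i+(k-1)s$, for a fixed $s$.

**Proposition 1.** *Let $s$ divide $m$. Suppose a method sees these subsets, without their indices $i$, and any number of reports on them drawn from the model. It identifies the best alternative with probability at most $1/s$. The expected fraction of truly adjacent pairs that it orders correctly is at most $1-\frac{m-m/s}{2(m-1)}$.*

For $m=36$ and $s=6$, these ceilings are $1/6$ and $4/7$. The simulated Partial-SP curves in the appendix of [HMP24] start at roughly $0.8$ and $0.95$, respectively. This suggests that the true order enters that evaluation by a route other than the reports, such as the indexing used to break ties. We have not examined the code, and the proposition makes no claim about human voters.

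## 5 Discussion and Future Work

In a concentric mixture, a larger subset supplies more comparisons and also makes it harder for a non-expert to look like an expert. When experts are rare and the others are nearly random, the second effect dominates.

Our upper bounds need adaptivity and known parameters. We have not optimised the exponent in Assumption 1, which excludes instances as small as the experiments of [HMP24]. The optimal rates for one-round surveys, for $k$ close to $m$, and for more than two groups remain open here. It would also be interesting to treat non-experts who share a misconception unknown to the survey, since predictions could then carry information that votes do not.

# Appendix

## A Basic Tools

For a fixed query, $M$ and $N$ denote the laws of an expert's and a non-expert's answer, and $P=pM+(1-p)N$. The *correct answer* is the one induced by $\pi^\star$. "With high probability" (w.h.p.) means with probability $1-O(m^{-1/10})$.

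**Lemma 1.** *Consider a Mallows model with dispersion $e^{-\gamma}$, where $0\le\gamma\le3$.*

*(a) Exchanging the members of an inverted pair in a ranking multiplies its probability by at least $e^\gamma$. The correct answer to a query is a most likely answer.*

*(b) A pair at gap $d$ is ordered correctly with probability $\frac12+F(d)$, where $c\min\{1,\gamma d\}\le F(d)\le\gamma d$ and $\frac12-F(d)\le Ce^{-\gamma d/2}$.*

*(c) Suppose a relabelling of $T$ moves at most $\kappa$ alternatives, each across a gap of at most $\Delta$. It changes the probability of an answer by a factor of at most $e^{\gamma\kappa\Delta}$.*

*Proof.* (a) The exchange removes the pair's inversion and does not increase the number of inversions involving any third alternative. A sequence of such exchanges turns any answer into the correct one.

(b) The case $\gamma=0$ is trivial. Otherwise, Mallows' formula [Mal57] gives

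$$\tfrac12+F(d)=\frac{d+1}{1-e^{-\gamma(d+1)}}-\frac{d}{1-e^{-\gamma d}} .$$

Thus $F(d)=\int_d^{d+1}\psi(\gamma x)\,dx$, where $\psi(u)=\frac{\sinh u-u}{2(\cosh u-1)}$. This function is continuous and positive for $u>0$. Comparing power series gives $\psi(u)\le u/6$, with asymptotic equality at $0$. Also, $\frac12-\psi(u)=O(ue^{-u})$ at infinity. The bounds follow.

(c) Let $\rho$ be the relabelling. Kendall-Tau distance is at most total displacement [DG77], so $d_K(\pi^\star,\rho\pi^\star)\le\kappa\Delta$. Hence $|d_K(\rho\tau,\pi^\star)-d_K(\tau,\pi^\star)|\le\kappa\Delta$ for every $\tau$. ∎

Let $D_h=C_0\log(h)/\alpha$, with $C_0$ so large that an expert inverts a pair at gap at least $D_h$ with probability at most $1/(10h^2)$. For `Rank` queries on a set of size $h$, we use two terms.

- The set is *spread* if all its gaps are at least $D_h$. An expert then orders it correctly with probability at least $0.9$.
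- The set is *narrow* if its largest gap $\Delta$ satisfies $\beta h\Delta\le1$. By Lemma 1(c), every order $\sigma$ then has $N(\sigma)\le3/h!$.

A *comparator* of width $w$ and cost $q$ takes up to $w$ pairs, consults $q$ new voters, and returns an order for each pair. Given the past, each verdict must be right with probability at least $3/4$. Verdicts within one call may be correlated.

We use the noisy binary search of [FRPU94]. It locates an alternative in a sorted list of length at most $m$ with $O(\log m)$ successive verdicts and error probability at most $m^{-3}$. Its random-walk analysis needs only the conditional guarantee above. Repeated insertion sorts $\ell$ alternatives with $O(\ell\log m)$ verdicts.

**Lemma 2.** *A comparator of width $w\le m^{1/6}$ sorts all alternatives w.h.p. in $O(m\log m/w)$ calls.*

*Proof.* Sort a random sample of $\lceil\sqrt m\rceil$ alternatives, locate every other alternative in it, and sort the resulting buckets. W.h.p. each bucket has size $O(\sqrt m\log m)$. Each stage consists of separate tasks of total length $O(m\log m)$ and maximum length $O(\sqrt m\log^2m)$. Run $w$ tasks at a time, starting a new one whenever one ends. The number of calls is at most the total length divided by $w$, plus the maximum length. ∎

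A *filter* for a pair $a,b$ is an observable event that is unchanged when $a$ and $b$ are exchanged in the voter's ranking, and on which her answer reveals their order.

**Lemma 3.** *Suppose experts pass a filter with probability at least $1/3$, and non-experts with probability at most $\nu$. Among $O((p+\nu)/(p\alpha)^2)$ voters, the majority of those who pass orders the pair correctly with probability at least $3/4$.*

*Proof.* Score a voter $+1$ if she passes and is right, $-1$ if she passes and is wrong, and $0$ otherwise. By Lemma 1(a), non-experts contribute a nonnegative amount to the mean, and experts contribute at least $(p/3)\tanh(\alpha/2)\ge cp\alpha$. The second moment is at most $p+\nu$. Apply Chebyshev's inequality. ∎

## B Missing Proofs

### B.1 Proof of Theorem 1

Let $r=\lfloor m/2\rfloor$. For a ranking $\pi$ and $i\le r$, let $\pi^i$ be $\pi$ with positions $2i-1$ and $2i$ exchanged. Write $\mathbb P_\pi$ for the law of the survey's transcript when the truth is $\pi$. The chain rule and Lemma 4 below give

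$$\sum_{i=1}^r \mathrm{KL}(\mathbb P_\pi\,\|\,\mathbb P_{\pi^i})\le Cn\,I(k,R).$$

Draw $\pi$ and $i$ uniformly, and consider the event that the survey outputs $\pi$. If the data come from $\pi$, it has probability at least $1-\delta$. If they come from $\pi^i$, it has probability at most $\delta/r$. Indeed, given the ranking that generates the data, $\pi$ is uniform over $r$ distinct wrong outputs. By data processing,

$$\frac{Cn\,I(k,R)}{r}\ge(1-\delta)\log\frac r\delta-\log2\ge\frac14\log\frac r\delta\ge\frac18\log\frac m\delta .$$

The same argument applies with disclosed types, using the last statement of Lemma 4. ∎

### B.2 Information Lemma

**Lemma 4.** *Fix a truth $\pi$ and a query on $T$, with $|T|\le k$ and $R$ possible answers. Let $P^i$ be the law of the answer under $\pi^i$. Then $\sum_i\mathrm{KL}(P\|P^i)\le C\,I(k,R)$. If the voter's type is also observed, the sum is at most $Ck(\beta^2+p\alpha^2)$.*

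*Proof.* Define $M^i$ and $N^i$ in the same way. If the $i$th pair is disjoint from $T$, exchanging its labels does not affect the answer. So at most $k$ indices contribute. For each, $M^i/M\in[e^{-\alpha},e^\alpha]$ and $N^i/N\in[e^{-\beta},e^\beta]$. Since $\mathrm{KL}\le\chi^2$, the statement about observed types follows.

For hidden types, we have $\mathrm{KL}(P\|P^i)\le e^\alpha\sum_y(P^i(y)-P(y))^2/P(y)$. Separating the two components gives

$$\sum_i\mathrm{KL}(P\|P^i)\le Ck\beta^2+CQ,\qquad Q=\sum_y\frac{p^2M(y)^2}{P(y)}\,\|v(y)\|_2^2,$$

where $v_i(y)=M^i(y)/M(y)-1$. As $P\ge pM$,

$$Q\le Cp\alpha^2k. \tag{1}$$

*Step 1: informative answers are rare.* Let $Y_i=e^\alpha-1$ if an expert inverts the $i$th pair, and $Y_i=e^{-\alpha}-1$ otherwise. Then $1+Y_i$ is the likelihood ratio of her complete ranking under $\pi^i$ and $\pi$. Hence $\mathbb EY_i=0$ and $v(y)=\mathbb E[Y\mid y]$.

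Exchanging the labels of the $i$th pair in her ranking changes only $Y_i$, and changes her distance from $\pi$ by exactly one. So the $Y_i$ are independent. Jensen's inequality and Hoeffding's lemma give, for every vector $z$,

$$M(y)\,e^{\langle z,v(y)\rangle}\le\mathbb E\,e^{\langle z,Y\rangle}\le e^{C\alpha^2\|z\|_2^2}.$$

Optimising over $z$ yields $\|v(y)\|_2^2\le C\alpha^2\log(1/M(y))$. Therefore

$$Q\le Cp\alpha^2\sum_yM(y)\,\frac{pM(y)}{P(y)}\log\frac1{M(y)}\le Cp\alpha^2\log R. \tag{2}$$

Put $\kappa=|T|$ for `Rank`, and $\kappa=2\min\{t,|T|-t\}$ for `Approval(t)`. In both cases $\kappa\le2\log_2R$.

*Step 2: the case $\beta\kappa>\alpha/4$.* If $p\alpha^2\le\beta^2$, then (1) gives $Q\le Ck\beta^2$. Otherwise $p>1/(16\kappa^2)\ge c/\log^2R$. Then $pR\ge c\sqrt R$, so $\log R\le C\log(1+pR)$. Now (1) and (2) prove the lemma.

*Step 3: the case $\beta\kappa\le\alpha/4$.* Let $\Delta$ be the largest gap of a pair that the answer $y$ shows to be inverted, or $0$ if there is none. By Lemma 1(b), $M(y)\le Ce^{-\alpha\Delta/2}$.

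We claim that $y$ arises from the correct answer by relabelling at most $\kappa$ alternatives, each across a gap of at most $\Delta$. For `Approval`, match the wrongly approved alternatives with the wrongly omitted ones. For `Rank`, suppose position $\ell$ holds $a$ instead of a better alternative $b$. One of the $\ell$ best members of $T$ is then ranked below $a$, and its gap from $a$ is at least that of $b$. The case where $b$ is worse is symmetric.

Lemma 1(a) and (c) now give

$$N(y)\ge e^{-\beta\kappa\Delta}/R\ge c\sqrt{M(y)}/R .$$

Set $u=\sqrt{M(y)}$ and $x=CpR$. Then $pM(y)/P(y)\le\theta:=xu/(1+xu)$. By concavity of the logarithm,

$$\theta\log\frac1u\le\log\Big(1-\theta+\frac\theta u\Big)=\log\frac{1+x}{1+xu}\le\log(1+x).$$

The first inequality in (2) thus gives $Q\le Cp\alpha^2\log(1+pR)$. Together with (1), this completes the proof. ∎

### B.3 Proof of Theorem 2 and Corollary 1

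Write $K=k!$, $J=\min\{k,\log(1+pK)\}$ and $\lambda_h=p\min\{1,p\,h!\}$. Assumption 1 gives $k\le m^{1/6}$ and $k/\alpha\le m^{1/6}$.

By Lemma 1(b), a voter orders any pair correctly with probability at least $\frac12+c(p\alpha+\beta)$. If $k$ is bounded, then $I(k,K)=O((p\alpha+\beta)^2)$. So for bounded $m$, a majority vote on every pair suffices.

For large $m$, it is enough to succeed w.h.p. with $O(m\log m/I(k,K))$ voters. We stop any run that exceeds this budget. The most frequent output of $O(\log(m/\delta)/\log m)$ independent runs then has error probability at most $\delta$.

Showing $\lfloor k/2\rfloor$ pairs at once and taking majorities gives a comparator of cost $O((p\alpha+\beta)^{-2})$. By Lemma 2,

$$O\!\left(\frac{m\log m}{k(p\alpha+\beta)^2}\right) \tag{3}$$

voters suffice. This proves the theorem if $\beta^2\ge p\alpha^2$, or if $k$ or $1/p$ is bounded. Through Section B.5 we may therefore assume that

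$$\beta\le\alpha\sqrt p,\qquad k\text{ and }1/p\text{ exceed a large absolute constant.} \tag{4}$$

It remains to achieve $O(m\log m/(p\alpha^2J))$, because the better of this and (3) is the required bound.

*Case 1: $p\lfloor k/2\rfloor!\ge1$.* Let $h$ be the least integer with $p\,h!\ge1$. Then $h$ is large, $h\le k/2$, $\lambda_h=p$ and $h^2\le(h-1)!<1/p$. Lemma 6 gives a comparator of width $\Omega(k)$ and cost $O(1/(p\alpha^2))$. Its preparation and the sorting in Lemma 2 both use $O(m\log m/(kp\alpha^2))$ voters.

*Case 2: $p\lfloor k/2\rfloor!<1$.* Put

$$\lambda=\lambda_k,\qquad j=\max\{1,\lfloor J/2\rfloor\},\qquad n_0=\frac{m\log m}{j\alpha^2\lambda}.$$

Considering $pK<1$ and $pK\ge1$ separately shows that

$$j\le k/2,\qquad pJ\le4j\lambda,\qquad 2^j\le2(1+pK),\qquad \frac{j}{p\log(1+pK)}\le\frac2\lambda. \tag{5}$$

Lemmas 7 and 8 recover $\pi^\star$ w.h.p. with $O(n_0)$ voters. By (5), this is within the required bound. ∎

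For Corollary 1, note that $pK\ge2^k$ implies $I(k,K)=\Theta(k(\beta^2+p\alpha^2))$. This proves the first claim. When types are disclosed, being an expert is a filter with $\nu=0$. Lemmas 2 and 3, with the same repetition, then give a survey with $O(m\log(m/\delta)/(kp\alpha^2))$ voters. For $\beta=0$ this matches Theorem 1, and the second claim follows. ∎

### B.4 Screening Lemmas

Given a list of candidate orders, call one a *clear winner* if its frequency among all the answers exceeds that of every other candidate by at least $p/2$.

**Lemma 5.** *Let $T$ be narrow, with $|T|=h$. Let $\mathcal C$ be a list of orders of $T$ containing the correct one, and let $\eta\le0.1$. Suppose $T$ is shown to*

$$n\ge C\left(\frac{\log|\mathcal C|}{p\log(1+p\,h!)}+\frac{\log(1/\eta)}{\lambda_h}\right)$$

*voters. With probability at least $1-\eta$, no wrong order is a clear winner and, if $T$ is spread, the correct order is one.*

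*Proof.* The correct order maximises both $M$ and $N$. If $T$ is spread, it leads under $P$ by at least $0.8p$. So it suffices to estimate $P(\sigma)$ within $p/10$ for every $\sigma\in\mathcal C$.

By Bennett's inequality, this fails for a given $\sigma$ with probability at most

$$2\left(1+\frac{p}{10P(\sigma)}\right)^{-np/20}.$$

Orders with $pM(\sigma)\le3/h!$ have $P(\sigma)\le6/h!$. Together they contribute at most $2|\mathcal C|(1+p\,h!/60)^{-np/20}\le\eta/2$.

Any other order has $P(\sigma)\le2pM(\sigma)$, and contributes at most $40M(\sigma)(21/20)^{1-np/20}$. Since $\sum_\sigma M(\sigma)=1$ and $np\ge C\log(1/\eta)$, these terms also sum to at most $\eta/2$. ∎

**Proximity Test.** By Lemma 1(b), a voter's advantage over $1/2$ on a pair at gap $d$ lies between $c_1\min\{1,\beta d\}$ and $p+\beta d$, for an absolute constant $c_1\in(0,1]$.

Let $4p/c_1\le\varepsilon\le1$. Use $O(\varepsilon^{-2}\log m)$ votes to estimate the signed advantage with error less than $c_1\varepsilon/4$. Report *near* if the estimate has absolute value at most $3c_1\varepsilon/4$, and *far* otherwise. With probability at least $1-m^{-3}$:

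- *near* implies $\beta d\le\varepsilon$;
- *far* implies $\beta d\ge c_1\varepsilon/4$, and the sign of the estimate gives the true order.

**Lemma 6.** *Assume (4) and Assumption 1. Let $h\le k-2$ be sufficiently large, with $p\lfloor h/2\rfloor!\le1$. Using*

$$O\!\left(\frac{mh^2\log m}{k}+\frac{h\log h\,\log m}{\lambda_h}\right)$$

*voters, one can w.h.p. prepare a comparator of width $\lfloor(k-h)/2\rfloor$ and cost $O(1/(\alpha^2\lambda_h))$.*

*Proof.* Fix an alternative $x$, and test it against every other with $\varepsilon=1/(2h)$. One voter can serve $k-1$ tests, so this costs $O(mh^2\log m/k)$.

Let $S$ consist of $x$ and the alternatives reported near. W.h.p. every $h$-subset of $S$ is narrow, and $S$ includes each alternative whose gap $d$ from $x$ satisfies $\beta d<c_1/(8h)$. Hence

$$|S|\ge\min\left\{m,\ \frac{c_1}{8h\alpha\sqrt p}\right\}\ge\frac{h^4}\alpha .$$

Draw $\lceil C\log m\rceil$ independent uniform $h$-subsets of $S$, called control sets. Guess the order of each by applying Lemma 5 with all $h!$ candidates and $\eta=0.1$, guessing arbitrarily if there is no clear winner. This costs $O(h\log h/\lambda_h)$ per set.

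Fix a pair $a,b$. A control set is spread and avoids this pair with probability $1-O((h^2D_h+h)/|S|)\ge0.9$. It is then guessed correctly with probability at least $0.9$. By Hoeffding's inequality and a union bound, w.h.p. for every pair at least half of the control sets have all three properties.

To compare some pairs, show each voter those pairs together with a random control set. She passes for $a,b$ if the control set avoids both and she orders it as guessed. This is a filter. Experts pass with probability at least $0.45$, and non-experts with probability at most $3/h!$. Lemma 3 gives the stated cost. ∎

### B.5 Rough Ranking and Refinement

This section is in the setting of Case 2. In particular, $1/p$ exceeds any fixed power of $k$ that we need. With $1/0=\infty$, put

$$W=\left\lfloor\frac1{12k}\min\Big\{m,\frac1{\beta k}\Big\}\right\rfloor .$$

Assumption 1 and (4) give $W\ge D_k$. Call a ranking *rough* if it inverts no pair at gap greater than $W$. It then places every alternative within $W$ of its true position.

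**Lemma 7.** *A rough ranking can be found w.h.p. with $O(n_0)$ voters.*

*Proof.* We distinguish two cases.

*Suppose $\beta km>1$.* Here the non-experts supply enough information. Use the proximity test with $\varepsilon=\beta W/2=\Theta(k^{-2})$. Then *near* implies a gap of at most $W/2$, and *far* implies a gap of at least $c_1W/8$.

Process the alternatives one by one, maintaining a sorted list of representatives whose mutual gaps are at least $c_1W/8$. A new alternative $x$ has gap less than $c_1W/16$ from at most one representative. Against any other, a majority of $O(k^4)$ voters is right with probability at least $3/4$.

Run noisy binary search separately on the odd-numbered and the even-numbered representatives. At least one of these searches receives only reliable verdicts. Each returned interval contains at most three representatives, counting its endpoints. We thus obtain at most six representatives, which include the true neighbours of $x$ in the list.

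Test $x$ against each of them. If one is near, attach $x$ to it. Otherwise the tests determine the place of $x$ in the list, and inserting it preserves the spacing.

Finally, order the alternatives by their representatives, breaking ties arbitrarily. Each is within $W/2$ of its representative, so the result is rough. The cost is $O(k^4m\log m)=O(n_0)$.

*Suppose $\beta km\le1$.* Now every query is narrow and $W=\lfloor m/(12k)\rfloor$. Apply Lemma 6 with $h=k-2$. Using $O(n_0)$ voters, it prepares a *slow* comparator of width one and cost $O(k^2/(\alpha^2\lambda))$. As $jk^2\le\sqrt m$, we can afford $O(\sqrt m)$ searches with it.

Use it to sort a random sample of $\lceil\sqrt m\rceil$ alternatives. Choose $L=100(k-j)$ evenly spaced members of the sample as landmarks. Since $\sqrt m/k^2\ge m^{1/6}$, Hoeffding's inequality for sampling without replacement shows that w.h.p., for all $\ell$, the $\ell$th landmark is within $m/(4(L+1))$ of position $\ell m/(L+1)$. The landmarks are then at least $D_k$ apart, and cut the truth into intervals of length at most $2m/L\le W$. It suffices to locate every other alternative among them.

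Divide the landmarks into $100$ panels of size $k-j$. Divide the other alternatives uniformly at random into groups of size $j$, leaving fewer than $j$ over. Apply Lemma 5 to the union of each group with each panel. Take $\eta=m^{-3}$, and let the candidates be the at most $k^j$ orders that respect the panel. By (5), each application costs $O(\log m/\lambda)$, for a total of $O(n_0)$.

W.h.p. every clear winner is correct, and a group obtains all $100$ clear winners unless one of its members has gap less than $D_k$ from a landmark or another member. The expected number of such groups is at most

$$2LD_k+mD_k\,\frac{j-1}{m-L-1}=O(kD_k).$$

They contain $O(k^2D_k)=O(m^{1/3}\log m)$ alternatives in expectation, and so at most $\sqrt m$ w.h.p. by Markov's inequality. Use the slow comparator to locate the leftovers and the members of any group that lacks a clear winner. ∎

**Lemma 8.** *Given a rough ranking, $\pi^\star$ can be found w.h.p. with $O(n_0)$ voters.*

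*Proof.* Cut the rough ranking into cells of $3W$ consecutive alternatives, adding the remainder to the last cell. There are at least $4k$ cells. Alternatives in distinct, non-adjacent cells are already in the right order, and their gap exceeds $W\ge D_k$. It therefore suffices to sort every *slot*, meaning the union of two adjacent cells.

A *frame* is a sequence of $k$ slots in which successive slots are separated by exactly one cell. Each residue class of slot indices modulo $3$ has at least $k$ members, so $O(m/(kW))$ frames cover all slots. Gaps within a frame are at most $9kW+2W\le12kW$. Hence every $k$-subset of a frame is narrow.

Consider $j'\le j$ pairs, each taken from a different slot of one frame. Complete them to a query of size $k$ by adding one alternative from each of $k-2j'$ other slots of that frame. A voter passes if she correctly orders all alternatives that lie in different slots. This is a filter for each of the pairs.

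Experts pass with probability at least $0.9$. Exactly $2^{j'}$ orders pass, so non-experts do so with probability at most $3\cdot2^j/K\le6(p+1/K)$. By Lemma 3, all $j'$ pairs can be compared at a total cost of $O(1/(\alpha^2\lambda))$.

Sorting the slots of a frame $j$ at a time takes $O((k/j)W\log m)$ such calls. Over all frames, this is $O(m\log m/j)$ calls, or $O(n_0)$ voters. ∎

### B.6 Proof of Theorem 3

The lower bound follows from Theorem 1 and $\log(1+pR)\le pR$.

For the upper bound, pairwise votes suffice when $m$ is bounded. As in Section B.3, it is otherwise enough to succeed w.h.p. with $O(m\log m/(p^2\alpha^2R))$ voters. Pairwise votes give a comparator of cost $O((p\alpha)^{-2})$. Since $k\le R\le m^{1/6}$, we can afford $O(m^{5/6})$ insertions with it.

Sort a random sample of $\lceil\sqrt m\rceil$ alternatives. Let $U$ be its best $t-1$ members and $u$ the next best. Let $V$ be its worst $k-t-1$ members and $v$ the next worst. For each $x\notin U\cup V\cup\{u,v\}$, estimate the probabilities that an expert

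- approves $U\cup\{u\}$ when shown $U\cup V\cup\{u,x\}$;
- approves $U\cup\{x\}$ when shown $U\cup V\cup\{v,x\}$.

An answer $y$ has probability $pM(y)+(1-p)/R\le2/R$. By Bernstein's inequality, $O(\log m/(p^2R))$ voters estimate $M(y)$ within $0.02$, with error probability at most $m^{-3}$. Call $x$ *central* if both estimates are at least $0.9$.

If $x$ lies between $u$ and $v$, at gap at least $D_k$ from each, both probabilities are at least $1-t(k-t)/(10k^2)\ge0.975$. So w.h.p. only $O(k\sqrt m\log m+D_k)=O(m^{5/6})$ alternatives are not central.

To compare central alternatives $a,b$, show $U\cup V\cup\{a,b\}$ and keep only the answers $U\cup\{a\}$ and $U\cup\{b\}$. This is a filter that non-experts pass with probability $2/R$. An expert passes whenever she ranks both $a$ and $b$ below $U$ and above $V$. By centrality, this has probability at least $1-4(0.12)>1/2$.

Lemma 3 gives a comparator of cost $O(1/(p^2\alpha^2R))$. Sort the central alternatives with it, and insert the rest using pairwise votes. ∎

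### B.7 Proof of Proposition 1

Write $\pi^\star$ row by row into an array with $s$ columns. The queried subsets are exactly the runs of $k$ consecutive entries in a column. Permuting the columns preserves this family, as well as the order and the gaps within each subset.

The restriction of a Mallows ranking to an interval of $\pi^\star$ is again Mallows with the same dispersion. This is because relabelling within the interval preserves the number of inversions involving outside alternatives. So the law of a report depends only on the order and the gaps of its subset, and all $s!$ column orders give the same law for the data.

The best alternative is therefore equally likely to come from any column. Moreover, $m-m/s$ of the $m-1$ adjacent pairs lie within a row. For each of them, exchanging its two columns turns a correctly ordered pair into a wrongly ordered one, and conversely. Exactly half of these pairs are missed in expectation. ∎
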